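# How Wrong Can a Denoised Score Be on Clean Data? The Sharp Perturbation Error of Denoising Score Matching CUSUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising score matching CUSUM learns the score of noisy data and evaluates it on clean data. As the noise grows, the smoothed score tends to zero, so its mean squared error tends to the Fisher information of the data. We ask whether an intermediate noise level can do worse than this zero score. It cannot for log-concave data, and for arbitrary data it cannot on average over the noise variance. At a fixed noise level, however, the worst ratio of the error to the Fisher information in dimension $d$ is $(1/8+o(1))\sqrt{d/\log d}$. We determine the worst case as a function of the noise level and the Fisher information, with no smoothness assumption beyond finite Fisher information. This gives the largest possible drift of the detector in the wrong direction. Both drifts can attain it at once, and the detection delay is then exponential in the average run length, even with perfectly trained scores.

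## I. Introduction

A sequential detector watches a data stream and must signal soon after its distribution changes. When likelihoods are unavailable, CUSUM can be run on differences of Hyvärinen scores [2], [3]. Zhou, Xie, Peng and Zhu [1] proposed learning the required score functions by denoising score matching [4]. Their procedure, DSM-CUSUM, adds Gaussian noise to the training samples and leaves the monitored stream untouched.

Even with perfect training, this evaluates the score of a smoothed density at samples from the unsmoothed one. The analysis in [1] assumes a bound on the resulting *perturbation error* and describes that error as increasing with the noise. Its actual dependence on the noise is left open.

The monotone picture has a concrete consequence. Infinite noise produces the zero score, whose mean squared error is the Fisher information $I(p)$. An increasing error would therefore never exceed $I(p)$. This leads to our question: *can a perfectly trained denoising score be worse on clean data than the zero score, and by how much?*

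Our contributions are the following. (*i*) We prove that the error is at most $I(p)$ on average over the noise variance, and at every noise level if $p$ is log-concave. (*ii*) We find the worst case in general, including its leading constant. It exceeds $I(p)$ by the factor $(1/8+o(1))\sqrt{d/\log d}$. (*iii*) We deduce the sharp bound on the wrong-way drift of DSM-CUSUM and construct a change that reverses both drifts.

**Related work.** Adibi et al. [5] avoid the mismatch by adding noise to the monitored observations too. Schneorson and Wiesel [6] keep clean observations for target detection, and the same perturbation error enters their regret bound. They also note that the error of certain empirical estimators approaches $I(p)$ from below at large noise.

Existing bounds on the clean-data error, such as those in [7], [8], assume a Lipschitz score and noise that is small relative to the Lipschitz constant. Analyses that assume only finite Fisher information [9] evaluate the noisy score at *noisy* points, where it is a conditional expectation and hence a contraction in $L^2$. At clean points, the best general multiplicative bound we know of is $C^dI(p)$, which follows from the covering argument of kernel regression [10]. We replace this exponential factor by the exact asymptotic one.

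Our proofs use that covering argument, an entropy bound that goes back to Donsker and Varadhan [11], and Fathi's Stein kernels [14]. The lower bound uses soft covering by a random codebook [13]. The fact that a smoothed codebook changes character over a noise window of relative width about $d^{-1/2}$ is central to the sampling lower bound of Xun and Price [12], and we borrow that idea.

## II. Problem Setup

Independent observations $x_1,x_2,\ldots\in\mathbb R^d$ have density $p_{\rm pre}$ before an unknown time $\nu$ and density $p_{\rm post}$ from then on. For a stopping time $T$, the average run length and Lorden's worst-case delay [15] are
$$
\mathrm{ARL}=\mathbb E_\infty T,\qquad
\mathrm{WADD}=\sup_{\nu\ge1}\operatorname*{ess\,sup}\mathbb E_\nu\big[(T-\nu+1)^+\mid x_1,\ldots,x_{\nu-1}\big].
$$

We write $t=\sigma^2$ for the noise variance, $\phi_t$ for the density of $\mathcal N(0,t\mathbf I)$, and $\mu_t=\mu*\phi_t$ for any law $\mu$. A density is identified with its law, and $Z$ denotes an independent standard Gaussian vector.

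Throughout, a data density $p$ has finite Fisher information, meaning $\sqrt p\in H^1(\mathbb R^d)$. Put
$$
s=\nabla p/p,\qquad s_t=\nabla\log p_t,\qquad I(p)=\mathbb E_p|s|^2 .
$$
The field $s_t$ is the population minimizer of the denoising objective [4].

**Definition 1.** The squared perturbation error is $\mathcal E_p(t)=\mathbb E_p|s_t-s|^2$, the Fisher divergence from $p$ to $p_t$.

Assumptions 1 and 2 of [1] bound the mean and the variance of $|s_t-s|$ under $p_{\rm post}$, so together they bound $\mathcal E_{p_{\rm post}}(t)$. Dilating the data and the noise together preserves $tI(p)$ and $t\mathcal E_p(t)$. We may therefore normalize $t=1$.

## III. Preliminaries

### A. The detector with exact scores

The Hyvärinen score of a vector field $v$ is $H(x;v)=\operatorname{div}v(x)+\frac12|v(x)|^2$. Perfectly trained offline DSM-CUSUM uses
$$
\Delta(x)=H(x;s_{{\rm pre},t})-H(x;s_{{\rm post},t}),\qquad
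\mathcal S_j=\mathcal S_{j-1}^++\Delta(x_j),\qquad \mathcal S_0=0,
$$
and stops at $T=\inf\{j:\mathcal S_j\ge\tau\}$.

### B. Smoothed scores at clean points

For $X\sim p$, define
$$
a_t=\partial_t\log p_t,\qquad Q_t(y)=\mathbb E\big[|Z|^2\mid X+\sqrt tZ=y\big].
$$
Differentiating the Gaussian kernel gives $\sqrt t\,s_t(y)=-\mathbb E[Z\mid X+\sqrt tZ=y]$ and
$$
2a_t=\operatorname{div}s_t+|s_t|^2=\frac{Q_t-d}{t},\qquad
t|s_t|^2\le Q_t,\qquad
-\frac dt\le H(\cdot\,;s_t)\le2a_t. \tag{1}
$$

**Lemma 1.** For every $t>0$, we have $\mathbb E_pe^{Q_t/4}\le e^{3d}$, and hence $\mathbb E_pQ_t\le12d$. Moreover,
$$
2\,\mathbb E_pH(x;s_t)=\mathcal E_p(t)-I(p),\qquad
8\,\mathbb E_pa_t=\mathbb E_p|2s_t-s|^2-I(p), \tag{2}
$$
$$
\mathrm{KL}(p\|p_t)=-\int_0^t\mathbb E_pa_u\,du\le\frac{tI(p)}8. \tag{3}
$$

In particular, $\mathbb E_p|s_t|^2\le12d/t$, so $\mathcal E_p(t)\to I(p)$ as $t\to\infty$. Identities (2) and (3) also locate the large errors. The error is much larger than $I(p)$ exactly when $\mathrm{KL}(p\|p_t)$ is falling quickly, that is, when additional noise moves $p_t$ back toward $p$.

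## IV. Theoretical Analysis

We first give two settings in which the smoothed score is no worse than zero. We then determine the worst case and apply it to detection. Proofs are in Appendix A.

**Theorem 1 (Average over the noise level).** For every $p$ and $b>0$,
$$
\frac1b\int_0^b\mathcal E_p(t)\,dt
=I(p)-\frac4b\,\mathrm{KL}(p\|p_b)-\frac1b\int_0^b\mathbb E_p|s_t|^2\,dt<I(p).
$$

Thus, in any dimension, the variances with $\mathcal E_p(t)>\Lambda I(p)$ fill at most a fraction $1/\Lambda$ of any interval $(0,b)$.

**Theorem 2 (Log-concave data).** If $p$ is log-concave, then $\mathcal E_p(t)\le I(p)$ for all $t>0$.

Letting $t\to\infty$ shows that the constant is optimal. To describe general densities, define the worst excess over the zero score,
$$
W_d(J)=\sup\big\{t\,(\mathcal E_p(t)-I(p)):\ tI(p)\le J\big\},
$$
and put
$$
F_d(J)=
\begin{cases}
\dfrac J8\sqrt{\dfrac d{\log d}},&0<J\le16\log d,\\[3mm]
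\sqrt{\dfrac{d\,(J-8\log d)}2},&J\ge16\log d.
\end{cases}
$$

**Theorem 3 (Worst case at a fixed noise level).** As $d\to\infty$,
$$
\sup_{p,\,t}\frac{\mathcal E_p(t)}{I(p)}=\Big(\frac18+o(1)\Big)\sqrt{\frac d{\log d}}. \tag{4}
$$
More precisely, $W_d(J_d)/F_d(J_d)\to1$ for every positive sequence $J_d=o(d)$. There are also universal constants $c,C,d_0>0$ such that, for $d\ge d_0$ and all $J>0$,
$$
c\min\{F_d(J),d\}\le W_d(J)\le C\min\{F_d(J),d\}.
$$

For a budget $I(p)\le I$, the worst excess $\mathcal E_p-I(p)$ therefore has order
$$
\min\Big\{I\sqrt{d/\log d},\ \ \sqrt{dI}/\sigma,\ \ d/\sigma^2\Big\}.
$$
Reducing the noise does not improve this worst case.

**Remark.** The extremal densities have two components. Noise carries the main component away from its own support as fast as (3) permits. The second component has mass $1/(d\log d)$ and is built on a sparse codebook. Over a short window of noise levels, its smoothed version spreads onto the vacated support and takes over the score there. The logarithm in (4) is the cost of overcoming this small mass.

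The quantity $\epsilon_{\rm pert}$ of [1] bounds a first moment. That moment also overshoots its limit by a polynomial factor.

**Corollary 1 (First moment).** There is a universal $c>0$ such that, for all large $d$, some density $p$ satisfies
$$
\mathbb E_p|s_1-s|\ge c\,(d/\log d)^{1/6}\sqrt{I(p)},
\qquad\text{although}\qquad
\lim_{t\to\infty}\mathbb E_p|s_t-s|\le\sqrt{I(p)}.
$$

A CUSUM increment should have negative mean before the change and positive mean after it. Theorem 3 determines how badly this can fail.

**Theorem 4 (Wrong-way drift).** Fix $t>0$ and let $\Gamma_d=\frac1{16}\sqrt{d/\log d}$. Uniformly over pairs of data densities with finite second moments,
$$
\mathbb E_{\rm pre}\Delta\le(1+o(1))\Gamma_dI(p_{\rm pre}),\qquad
\mathbb E_{\rm post}\Delta\ge-(1+o(1))\Gamma_dI(p_{\rm post}).
$$
For all large $d$, there is such a pair with $I(p_{\rm pre})=I(p_{\rm post})$ and
$$
\mathbb E_{\rm pre}\Delta=-\mathbb E_{\rm post}\Delta\ge(1-o(1))\Gamma_dI(p_{\rm pre}).
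$$
For this pair and all $\tau>0$, we have $\mathrm{ARL}\le C(1+\tau)$ and $\mathrm{WADD}\ge e^{c\tau}-1$, where $c,C>0$ depend on the pair.

Subtracting a constant from $\Delta$ cannot correct both signs in this example. The example does not contradict the delay bounds of [1], which are meaningful only when the assumed error is smaller than the signal. It shows that perfect training does not ensure that condition.

## V. Conclusion

A denoising score evaluated on clean data is no worse than the zero score for log-concave data, or on average over the noise variance. At a fixed noise level it can be worse by the sharp factor $(1/8+o(1))\sqrt{d/\log d}$, and this can reverse both drifts of DSM-CUSUM.

Our results concern population scores. The extremal densities use very large codebooks, and we do not claim that a network trained on a modest sample would reproduce their scores. Two questions remain open. We do not know the smallest dimension in which $\mathcal E_p(t)>I(p)$ is possible. For the first moment, our bounds place the exponent of $d$ between $1/6$ and $1/4$.

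## Appendix A. Detailed Proofs for Sections III and IV

We start with three technical lemmas. Lemma 2 drives the upper bound in Theorem 3, and Lemmas 3 and 4 supply the two parts of the extremal density. The proofs of the main statements follow in order.

We use three standard facts about Fisher information: it is convex, it is additive over products, and $I(\mu_t)\le d/t$ for every law $\mu$.

**Lemma 2 (Exponential moment).** Let $0<h\le1/2$ and $\kappa=-\frac d2\big(h+\log(1-h)\big)$. Then
$$
\mathbb E_{p_1}e^{ha_1}\le1+2h^2e^\kappa I(p).
$$

*Proof.* Write $I=I(p)$. In the heat equation, place one derivative on $p$ and the other on $\phi_t$. This gives
$$
a_t(y)=-\frac1{2\sqrt t}\,\mathbb E\big[\langle s(X),Z\rangle\mid X+\sqrt tZ=y\big].
$$
Hence $\mathbb E_{p_t}a_t=0$ and $\mathbb E_{p_t}a_t^2\le I/(4t)$. In particular, $\|\partial_t\sqrt{p_t}\|_{L^2}\le\sqrt I/4$ for $t\ge1$.

Put $u=1/(1-h)\le1+2h$ and $L=p_u/p_1$. Integrating the last bound over $[1,u]$ gives
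$$
\mathbb E_{p_1}(\sqrt L-1)^2\le h^2I/4.
$$
Jensen's inequality gives the pointwise bound
$$
L(y)=(1-h)^{d/2}\,\mathbb E\big[e^{h|Z|^2/2}\mid X+Z=y\big]\ge e^{ha_1(y)-\kappa}.
$$

Where $e^{ha_1}>4e^\kappa$, we have $L>4$ and $a_1>0$, so
$$
e^{ha_1}-1-ha_1\le e^\kappa L\le4e^\kappa(\sqrt L-1)^2.
$$
Elsewhere, Taylor's theorem gives $e^{ha_1}-1-ha_1\le2e^\kappa h^2a_1^2$. The two regions contribute at most $e^\kappa h^2I$ and $e^\kappa h^2I/2$ to the expectation. ∎

**Lemma 3 (A shell that empties quickly).** Suppose $J\to\infty$ and $k/J\to\infty$. In $\mathbb R^k$ there are a uniform law $\omega$ on a sphere, a compact set $S$, and a density $f$ supported in $S$ such that, eventually,
$$
f\le2\omega_1,\qquad I(f)\le(1+o(1))J,\qquad
f_t(S)\le e^{-J/8+o(J)}\quad\text{whenever }t\to1.
$$

*Proof.* Let the sphere be centered at the origin with radius $R=k/\sqrt J$, and put $w=J^{1/4}$. Then $w/R\to0$ and $k/R^2\to0$.

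Let $U\sim\omega$, $Y=U+Z$ and $m=\mathbb E|Y|\in[R,\sqrt{R^2+k}]$. The conditional law of $|Y|$ does not depend on $U$, so the Gaussian Poincaré inequality gives $\operatorname{Var}|Y|\le1$.

Let $S=\{y:||y|-m|\le2w\}$. Let $\chi$ equal $1$ where $||y|-m|\le w$, vanish outside $S$, and interpolate linearly in $|y|$. Set
$$
f=\chi^2\omega_1/C_\chi,\qquad C_\chi=\int\chi^2\omega_1\ge1-w^{-2}.
$$
Then $f\le2\omega_1$ eventually.

The field $\nabla\log\omega_1(y)=-\mathbb E[Z\mid Y=y]$ is radial. Its norm is therefore $|\mathbb E[\langle Z,Y\rangle\mid Y=y]|/|y|$, and
$$
\int_S|\nabla\log\omega_1|^2\,\omega_1
\le\frac{\mathbb E\langle Z,Y\rangle^2}{(R-2w)^2}
=\frac{R^2+k^2+2k}{(R-2w)^2}=(1+o(1))J.
$$
Since $|\nabla\chi|\le1/w$, the triangle inequality gives $\sqrt{C_\chi I(f)}\le2/w+(1+o(1))\sqrt J$. This is the second claim.

Finally, fix $x\in S$. The variable $|x+\sqrt tZ|$ is $\sqrt t$-Lipschitz in $Z$, so its variance is at most $t$. Uniformly in $x\in S$, its mean is thus at least
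$$
\sqrt{|x|^2+t(k-1)}=|x|+(1+o(1))\sqrt J/2.
$$
The event $x+\sqrt tZ\in S$ requires $|x+\sqrt tZ|\le|x|+4w$, and $w=o(\sqrt J)$. By Gaussian concentration, its probability is at most $e^{-J/8+o(J)}$. ∎

**Lemma 4 (A codebook that fills in quickly).** Fix $\theta\in(0,1)$, and suppose $K\to\infty$ with $K=o(n)$. Define $h$ by
$$
(1-h)\big(n+2\sqrt{nK}\big)=n+2\theta\sqrt{nK}.
$$
In $\mathbb R^n$ there are a sub-Gaussian density $g$, a finitely supported law $\mu$, and a set $G$ such that
$$
I(g)\le1,\qquad g(G)\to1,\qquad
\mu_{1-h}(G)\le e^{-K+o(K)},\qquad
\mu_1\ge e^{-\theta^2K-o(K)}g\ \text{ on }G.
$$

*Proof.* We use the moderate deviation estimate [16, Theorem 3.7.1]
$$
\log\mathbb P\big(|Z|^2\ge n+2\sqrt{ny}\big)=-(1+o(1))y
\qquad(y\to\infty,\ y=o(n)). \tag{5}
$$
Put $\rho^2=n+2\theta\sqrt{nK}$, and let $v$ be the volume of a ball of radius $\rho$.

Let $g$ be the uniform law on $[-M,M]^n$ convolved with $\phi_1$, and let $V=(2M)^n$. Then $g\le1/V$. For fixed $n$, each coordinate of $g$ has Fisher information $O(1/M)$ as $M\to\infty$. We can thus choose $M$ so large that:

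- $I(g)\le1$;
- the inner cube $B=[-M+2\sqrt n,\,M-2\sqrt n]^n$ has $g(B)\ge1-1/K$;
- $N=\lfloor V/(Kv)\rfloor$ satisfies $N\ge V/(2Kv)$.

Draw $z_1,\ldots,z_N$ independently and uniformly from $[-M,M]^n$, and let $\mu$ be their empirical law. Let $G'$ be the complement of the balls of radius $\rho$ around these points. For every realization,
$$
g(G')\ge1-\frac{Nv}V\ge1-\frac1K,\qquad
\mu_{1-h}(G')\le\mathbb P\big((1-h)|Z|^2\ge\rho^2\big)=e^{-K+o(K)}.
$$

Now let $\psi(z)=\phi_1(z)\mathbf 1\{\rho^2+4K\le|z|^2\le4n\}$ and $\zeta=\int\psi$. We have $K=o(\sqrt{nK})$, and $\mathbb P(|Z|^2>4n)$ is exponentially small in $n$. So (5) gives $\zeta=e^{-\theta^2K+o(K)}$. The value of $\phi_1$ at radius $\rho$ is at most $1/v$, which gives $\psi\le e^{-2K}/v$.

For $x\in B$, the average $N^{-1}\sum_i\psi(x-z_i)$ is a lower bound for $\mu_1(x)$. Its mean is $\zeta/V$, and its variance is at most $e^{-2K}\zeta/(NvV)$. By Chebyshev's inequality,
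$$
\mathbb P\big(\mu_1(x)<\zeta/(2V)\big)\le8Ke^{-2K}/\zeta\to0.
$$
By Fubini's theorem, some realization satisfies $\mu_1\ge\zeta g/2$ on a set $G''$ with $g(G'')\to1$. Take $G=G'\cap G''$. ∎

**Proof of Lemma 1.** For the first claim, normalize $t=1$. Jensen's inequality gives $e^{Q_1/4}\le2^{d/2}p_2/p_1$.

Partition $\mathbb R^d$ into unit cubes $D$. On each cube, $p_1\ge(2\pi e)^{-d/2}p(D)$. In one dimension, unimodality shows that the suprema of any translate of $\phi_2$ over the unit intervals sum to at most $1+3\phi_2(0)\le2$. Therefore $\sum_D\sup_Dp_2\le2^d$, and
$$
\mathbb E_pe^{Q_1/4}\le(4\pi e)^{d/2}\sum_D\sup_Dp_2\le e^{3d}.
$$

Integration by parts with a cutoff gives
$$
\mathbb E_p\operatorname{div}v=-\mathbb E_p\langle s,v\rangle \tag{6}
$$
for every $C^1$ field with $\mathbb E_p(|v|^2+|\operatorname{div}v|)<\infty$. By (1) and the first claim, (6) applies to $v=s_t$. Expanding the squares proves (2).

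For $\eta>0$, the field $v=\nabla\log(p_u+\eta)$ satisfies
$$
2\partial_u\log(p_u+\eta)=\operatorname{div}v+|v|^2.
$$
We have $|v|\le|s_u|$ and $|\partial_u\log(p_u+\eta)|\le|a_u|$, so (6) applies again. Completing the square gives $\mathbb E_p\partial_u\log(p_u+\eta)\ge-I(p)/8$. Thus, for $0<\delta<t$,
$$
\mathbb E_p\log\frac{p_\delta+\eta}{p_t+\eta}\le\frac{tI(p)}8.
$$

Apply Fatou's lemma first as $\delta\to0$ and then as $\eta\to0$. In the first limit the integrand is bounded below by a constant. In the second it is bounded below by $-(\log(p_t/p))^+$, which is $p$-integrable. This proves the inequality in (3).

Finally, Fubini's theorem gives
$$
\mathrm{KL}(p\|p_t)-\mathrm{KL}(p\|p_\delta)=-\int_\delta^t\mathbb E_pa_u\,du.
$$
Here $\mathrm{KL}(p\|p_\delta)\to0$ and $\mathbb E_pa_u\ge-I(p)/8$. Letting $\delta\to0$ proves the identity in (3). ∎

**Proof of Theorem 1.** By (1) and (2),
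$$
\mathcal E_p(t)+\mathbb E_p|s_t|^2=I(p)+4\,\mathbb E_pa_t.
$$
Integrate over $(0,b)$ and use (3). The inequality is strict because $p_b\ne p$. ∎

**Proof of Theorem 2.** By (2), it suffices to prove $\mathbb E_pH(x;s_t)\le0$. We may assume that $p$ is smooth and positive. Indeed, that case applied to $p_\delta$ at variance $t-\delta$ gives $\mathbb E_{p_\delta}H(x;s_t)\le0$. The integrand is continuous with at most quadratic growth, so we can let $\delta\to0$.

Let $Y=X+\sqrt tZ$ and $A=-\nabla s_t$. Since $p_t$ is log-concave and $\nabla s_t(y)=t^{-2}\operatorname{Cov}(X\mid Y=y)-t^{-1}\mathbf I$, we have $0\preceq A\preceq t^{-1}\mathbf I$. Cocoercivity of the gradient of a smooth convex function gives
$$
|s_t(X)-s_t(Y)|^2\le t^{-1}\langle s_t(X)-s_t(Y),\,Y-X\rangle.
$$
We have $\mathbb E[Y-X\mid X]=0$ and $\mathbb E[X-Y\mid Y]=ts_t(Y)$. The right side therefore has mean $\mathbb E|s_t(Y)|^2$, and so
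$$
\mathbb E|s_t(X)|^2\le2\,\mathbb E\langle s_t(X),s_t(Y)\rangle. \tag{7}
$$

We now use [14, Corollary 2.4]. It states that a law $e^{-V}$ with $\nabla^2V\succeq t^{-1}\mathbf I$ and mean $m$ has a symmetric Stein kernel $\Theta$ with $0\preceq\Theta\preceq t\mathbf I$. That is,
$$
\mathbb E\langle X-m,v(X)\rangle=\mathbb E\operatorname{tr}\big(\Theta(X)\nabla v(X)\big)
$$
for smooth Lipschitz fields $v$. Apply this with $v=-s_t$ to the conditional law of $X$ given $Y$, whose mean is $Y+ts_t(Y)$. Since $A\succeq0$, averaging over $Y$ yields
$$
t\,\mathbb E\langle s_t(Y),s_t(X)\rangle
=\mathbb E\langle X-Y-ts_t(Y),\,-s_t(X)\rangle
\le t\,\mathbb E\operatorname{tr}A(X).
$$
Together with (7), this gives $\mathbb E_p|s_t|^2\le-2\,\mathbb E_p\operatorname{div}s_t$, as required. ∎

**Proof of Theorem 3.** Write $\ell=\log d$ and $\alpha_t=2\,\mathbb E_pa_t$. By (2), $\mathbb E_p|s_t-s/2|^2=\alpha_t+I(p)/4$. The triangle inequality then gives
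$$
\Big|\sqrt{\mathcal E_p(t)}-\sqrt{\alpha_t+I(p)/4}\Big|\le\tfrac12\sqrt{I(p)}, \tag{8}
$$
and the same holds with $\mathbb E_p|s_t|^2$ in place of $\mathcal E_p(t)$. When $J=o(d)$, we have $J=o(F_d(J))$. It therefore suffices to estimate $\alpha_t$ or $\mathbb E_p|s_t|^2$.

*Step 1: upper bound.* Normalize $t=1$. The variational formula for relative entropy, (3) and Lemma 2 give
$$
\alpha_1\le\frac2h\Big[\frac{I(p)}8+\log\big(1+2h^2e^\kappa I(p)\big)\Big]. \tag{9}
$$
If $h=2\sqrt{y/d}\le1/2$, then $\kappa\le y(1+2h)$.

First take $y=\ell-3\log\ell$. Then $h^2e^\kappa=O(\ell^{-2})$, so uniformly over all $p$,
$$
\alpha_1\le\big(\tfrac18+o(1)\big)I(p)\sqrt{d/\ell}.
$$
By (8), this proves the upper bound in (4), and the upper bound on $W_d(J)$ for $J\le16\ell$.

Next suppose $16\ell\le J=o(d)$, and put
$$
K=J/8-\ell,\qquad\text{so that}\qquad K\ge\max\{\ell,J/16\},\quad F_d(J)=2\sqrt{dK}.
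$$
Take $y=K$. When $I(p)\le J$, the bracket in (9) is at most
$$
K+\ell+\log\big(1+8KJe^{K(1+2h)-\ell}\big)=2K+o(K).
$$
Hence $\alpha_1\le(2+o(1))\sqrt{dK}$.

*Step 2: the construction for $16\ell\le J=o(d)$.* Keep $K=J/8-\ell$ and fix $\theta\in(0,1)$. Put $k=\lceil\sqrt{Jd}\rceil$ and $n=d-k$, so that $k/J\to\infty$ and $n/d\to1$. Take $\omega,S,f$ from Lemma 3 and $h,g,\mu,G$ from Lemma 4. With $\delta=1/\ell$ and $\varepsilon=1/(d\ell)$, define
$$
q=f\otimes g,\qquad r=(\omega\otimes\mu)*\phi_\delta,\qquad p=(1-\varepsilon)q+\varepsilon r.
$$
Since $\varepsilon I(r)\le\varepsilon d/\delta=1$, both $I(q)$ and $I(p)$ are at most $(1+o(1))J$.

Set $t_2=1-\delta$, $t_1=t_2-h$ and $A=S\times G$. Both times tend to $1$, as do $q(A)$ and $p(A)$. We show that $\mathrm{KL}(p\|p_t)$ drops between $t_1$ and $t_2$.

At time $t_1$, the two lemmas and the relation $\ell+K=J/8$ give
$$
p_{t_1}(A)\le f_{t_1}(S)+\varepsilon\mu_{1-h}(G)\le e^{-J/8+o(J)}.
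$$
By data processing,
$$
\mathrm{KL}(p\|p_{t_1})\ge p(A)\log\frac1{p_{t_1}(A)}-\log2\ge\ell+K-o(J). \tag{10}
$$

At time $t_2$, we have on $A$
$$
p_{t_2}\ge\varepsilon\,\omega_1\otimes\mu_1\ge e^{-\ell-\theta^2K-o(J)}q.
$$
So $A$ contributes at most $\ell+\theta^2K+o(J)$ to $\mathrm{KL}(q\|p_{t_2})$. Outside $A$ we use $p_{t_2}\ge q_{t_2}/2$, together with the log-sum inequality on $A$:
$$
\int_{A^c}q\log\frac q{p_{t_2}}
\le\log2+\mathrm{KL}(q\|q_{t_2})-q(A)\log\frac{q(A)}{q_{t_2}(A)}\le o(J).
$$
The last step uses $\mathrm{KL}(q\|q_{t_2})\le J/8+o(J)$ from (3), and $q_{t_2}(A)\le f_{t_2}(S)\le e^{-J/8+o(J)}$.

Applying (3) to $r$ also gives
$$
\varepsilon\,\mathrm{KL}(r\|p_{t_2})\le\varepsilon\log(1/\varepsilon)+\varepsilon I(r)/8\le1.
$$
Convexity of relative entropy now yields
$$
\mathrm{KL}(p\|p_{t_2})\le\ell+\theta^2K+o(J). \tag{11}
$$

By (3), (10) and (11),
$$
\int_{t_1}^{t_2}\alpha_t\,dt\ge2(1-\theta^2)K-o(K).
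$$
The interval has length $h=(2+o(1))(1-\theta)\sqrt{K/d}$. Some $t\in[t_1,t_2]$ therefore satisfies $\alpha_t\ge(1+\theta-o(1))\sqrt{dK}$. Letting $\theta\to1$ slowly enough and using (8), we obtain
$$
tI(p)\le(1+o(1))J,\qquad t\,\mathbb E_p|s_t|^2\ge(1-o(1))F_d(J). \tag{12}
$$
Rescale so that $t=1$.

*Step 3: the exact constraint, and small $J$.* For $\beta\in(0,1)$, let $p'=\beta p+(1-\beta)\phi_M$. Then $I(p')\le\beta I(p)+d/M$. As $M\to\infty$, the smoothed score $s_1'$ tends to $s_1$ pointwise. By Fatou's lemma,
$$
\liminf_{M\to\infty}\mathbb E_{p'}|s_1'|^2\ge\beta\,\mathbb E_p|s_1|^2.
$$
A suitable $\beta=1-o(1)$ and a large $M$ enforce $I(p')\le J$ while preserving the second bound in (12).

For $J<16\ell$, start from the example with budget $16\ell$ and take $\beta=(1-1/d)J/(16\ell)$. Since $F_d$ is linear on this range, we again obtain $(1-o(1))F_d(J)$. This proves $W_d(J_d)/F_d(J_d)\to1$, and the case $J=16\ell$ completes (4). All the densities constructed are sub-Gaussian.

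*Step 4: all $J$.* There are $c_0,d_0>0$ such that $F_d/2\le W_d\le2F_d$ for $d\ge d_0$ and $J\le c_0d$. Otherwise, some sequence with $J_d=o(d)$ would contradict the limit just proved.

For $J\ge c_0d$, monotonicity gives $W_d(J)\ge W_d(c_0d)\ge cd$, and likewise $F_d(J)\ge cd$. On the other hand, (1), (2) and $\mathbb E_pQ_t\le12d$ give $W_d(J)\le22d$ for every $J$. ∎

**Proof of Corollary 1.** The statement about the limit follows from $\mathbb E_p|s_t|^2\le12d/t$.

For the lower bound, take the example above in dimension $n$, with Fisher information at most $16\log n$ and $\mathbb E|s_1|^2\ge(2-o(1))\sqrt{n\log n}$. By (1) and Lemma 1,
$$
\mathbb E\big(|s_1|^2-16n\big)^+\le4\,\mathbb Ee^{(Q_1-16n)/4}\le4e^{-n}.
$$
So $\xi=\min\{|s_1|^2,16n\}$ has mean at least $\sqrt{n\log n}$ for large $n$.

Take the product of $m=\lceil128\sqrt{n/\log n}\,\rceil$ copies. The sum of the $m$ copies of $\xi$ has mean $D\ge m\sqrt{n\log n}\ge128n$ and variance at most $16nD$. By Chebyshev's inequality, it is at least $D/2$ with probability at least $1/2$. The product density thus satisfies $\mathbb E|s_1|\ge\sqrt{D/8}$ and $I\le16m\log n$. Consequently,
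$$
\mathbb E|s_1-s|\ge\big(c\,(n/\log n)^{1/4}-1\big)\sqrt I.
$$

Choose the largest $n$ with $mn\le d$. Then $n/\log n$ has order $(d/\log d)^{2/3}$. Fill the remaining coordinates with an independent Gaussian wide enough to at most double $I$. This does not decrease the error. ∎

**Proof of Theorem 4.** Normalize $t=1$. For a density with finite second moment, two applications of Jensen's inequality give
$$
Q_1(x)\le2\log\frac{\phi_1(0)}{p_1(x)}\le\mathbb E|x-X|^2. \tag{13}
$$
So (6) applies to both smoothed scores under both laws, and
$$
2\,\mathbb E_{\rm pre}\Delta
=\mathcal E_{p_{\rm pre}}(1)-\mathbb E_{\rm pre}|s_{{\rm post},1}-s_{\rm pre}|^2
\le\mathcal E_{p_{\rm pre}}(1).
$$
The first bound follows from (4). Exchanging the two laws gives the second.

For the example, let $p$ be a sub-Gaussian density that attains (4) asymptotically at $t=1$, as constructed above. With $d$ and $p$ fixed, take $|v|=\sqrt M$ and set
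$$
p_{\rm pre}(x)=\tfrac12p(x-v)+\tfrac12\phi_M(x),\qquad p_{\rm post}(x)=p_{\rm pre}(-x).
$$
The two laws have the same Fisher information, which is at most $I(p)/2+d/M$. The increment $\Delta$ is odd, so
$$
\mathbb E_{\rm pre}\Delta=-\mathbb E_{\rm post}\Delta=\tfrac12\,\mathbb E_p\Delta(x+v).
$$

Let $M\to\infty$. Then $H(x+v;s_{{\rm pre},1})\to H(x;s_1)$ pointwise, and these functions are at least $-d$. By Fatou's lemma and (2),
$$
\liminf_{M\to\infty}\mathbb E_pH(x+v;s_{{\rm pre},1})\ge\tfrac12\big(\mathcal E_p(1)-I(p)\big).
$$

For the other term we use $H\le2a_1$ from (1). The function $a_1$ of a mixture is the posterior-weighted average of those of its components. At $x+v$, the smoothed post-change density is
$$
\tfrac12p_1(-x-2v)+\tfrac12\phi_{M+1}(x+v).
$$
For $|x|\le\sqrt M$, the first component has posterior weight $O(e^{-cM})$, and its $a_1$ is $O(M)$ by (13). The second component has $a_1=O(1/M)$. For $|x|>\sqrt M$, both are $O(1+|x|^2)$ uniformly in $M$, so this region has vanishing contribution under $p$. Hence
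$$
\limsup_{M\to\infty}\mathbb E_pH(x+v;s_{{\rm post},1})\le0.
$$
Combining these estimates,
$$
\liminf_{M\to\infty}\frac{\mathbb E_{\rm pre}\Delta}{I(p_{\rm pre})}
\ge\frac{\mathcal E_p(1)-I(p)}{2I(p)}=(1-o(1))\Gamma_d.
$$
Fixing a large $M$ gives the required pair.

Before the change, $\mathcal S_j$ dominates a random walk with positive mean and finite variance. Thus $\mathrm{ARL}\le C(1+\tau)$.

After the change, $\Delta$ has negative mean. By (1), (13) and the sub-Gaussian tails, its moment generating function is finite near zero. So $\mathbb E_{\rm post}e^{c\Delta}\le1$ for some $c>0$. Since
$$
e^{c\mathcal S_j}\le\big(e^{c\mathcal S_{j-1}}+1\big)e^{c\Delta(x_j)},
$$
the process $e^{c\mathcal S_j}-j$ is a supermartingale when $\nu=1$. Optional stopping at $T\wedge j$ and Fatou's lemma give $\mathrm{WADD}\ge\mathbb E_{\nu=1}T\ge e^{c\tau}-1$. ∎
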